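# The Price of Separation in Gaussian Process Emulation with Analytic Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-filling designs are recommended for Gaussian process emulation because they control both prediction error and numerical conditioning. We determine the limits of this principle on the cube $[0,1]^d$, for fixed $d$ and a fixed correlation from an analytic class that includes the Gaussian. For every design with $n$ runs and separation distance $q$, the integrated mean squared prediction error times the condition number is at least $n^{-C}\exp(c\,n^{2/d}q)$. This also holds under a two-component model of non-stationarity. For stationary correlations and $q\le cn^{-1/d}$, maximum entropy subsets of a grid match the bound, up to a power of $n$ and the constant in the exponent. The product can thus be polynomial in $n$, yet it is exponential in $n^{1/d}$ for every maximin design and, by a variant of the bound, every Latin hypercube. We obtain a similar law for the total error under worst-case normwise rounding, with the best choice of nugget.

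## 1 Background

An emulator of an expensive deterministic simulation can fail because the runs carry too little information, or because the linear system that defines it cannot be solved accurately. Haaland, Wang and Maheshwari [1] call these failures *nominal* and *numeric* error. They bound the first through the fill distance and the second through the separation distance. They conclude that the two goals conflict only weakly and, for a stationary correlation, lead to maximin and minimax designs. Their main example is the Gaussian correlation.

Here, we ask how much sharper such bounds could be. For analytic correlations the obstacle turns out to be the design principle itself. The best possible product of nominal error and condition number *increases* with the separation distance $q$, like $\exp(\Theta(n^{2/d}q))$ up to powers of $n$. The lower bound holds for the stationary and non-stationary models of [1], and the matching designs are for the stationary model.

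Three lines of earlier work are closest.

- Schaback's uncertainty relation [2], [3, Ch. 12] bounds the prediction variance at $x$ from below by the smallest eigenvalue for the design *enlarged by $x$*. It does not bound the product for the design actually used. Karvonen and Oates [4] give a recent account of small variances and ill-conditioning for analytic kernels.
- On an interval, Coppersmith and Rivlin [5] determined the growth of polynomials bounded on a grid. From this and its extensions, [6, 7] deduce that rapid approximation of analytic functions amplifies errors in the data unless the nodes cluster at the endpoints. Those results concern function values rather than the covariance matrix, and [7] leaves several variables open. We borrow their device of testing a method on a polynomial that is small on the design. Our exponent is a multivariate counterpart of the one in [5].
- Clustering near the boundary is known to help smooth kernels, from one-dimensional potential theory [8], improved upper bounds [9] and simulation [10].

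We know of no earlier lower bound for the product in terms of the separation distance.

## 2 Preliminaries

Let $\Omega=[0,1]^d$ and $f\sim{\rm GP}(0,\Psi)$, with known covariance
$$\Psi(u,v)=\sum_{r=1}^2\omega_r(u)\omega_r(v)\Phi_r(u-v),\qquad \omega_1^2+\omega_2^2=1,$$
where the weights $\omega_r$ are measurable. This includes the non-stationary model that [1] adapts from [11]. The *Stationary Model* is the case $\omega_1\equiv1$. The following is assumed throughout.

**Assumption 2.1.** For $r=1,2$, $\Phi_r(0)=1$ and $\Phi_r(u)=\int e^{{\rm i}\xi'u}S_r(\xi)\,d\xi$ with $S_r$ even. For some $\beta\ge1$, $b\ge0$ and $c_0,C_0>0$,
$$C_0^{-1}e^{-C_0\|\xi\|^\beta}\le S_r(\xi)\le C_0e^{-c_0\|\xi\|^\beta},\qquad S_r(\xi+\zeta)\le C_0S_r(\xi)\ \text{ if }\|\zeta\|\le(1+\|\xi\|)^{-b}.$$

For non-singular $\Theta$, examples are the Gaussian correlation $\exp(-\|\Theta u\|^2)$, with $\beta=2$ and $b=1$, and the rational quadratic $(1+\|\Theta u\|^2)^{-\alpha}$, $\alpha>d/2$, with $\beta=1$ and $b=0$.

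A design $X=\{x_1,\dots,x_n\}\subset\Omega$ consists of distinct runs. Put
$$N=n^{1/d},\qquad q(X)=\tfrac12\min_{j\ne j'}\|x_j-x_{j'}\|.$$
Call $X$ *$\gamma$-separated* if $q(X)\ge\gamma/N$. Comparison with a grid shows that maximin designs are $\frac12$-separated. The matrix $K=\Psi(X,X)$ has extreme eigenvalues $0<\lambda_{\min}\le1\le\lambda_{\max}\le n$ and condition number $\kappa(X)=\lambda_{\max}/\lambda_{\min}$.

With $y=f(X)$, $\psi(x)=\Psi(X,x)$ and a nugget $\eta\ge0$, the nominal emulator is
$$\hat f_\eta(x)=w(x)'y,\qquad w(x)=K_\eta^{-1}\psi(x),\qquad K_\eta=K+\eta I.$$
Its pointwise and integrated mean squared prediction errors are
$$P_\eta(x)^2=\mathbb E\{f(x)-\hat f_\eta(x)\}^2,\qquad {\rm IMSPE}_\eta(X)=\int_\Omega P_\eta(x)^2dx.$$

For $t\ge1$, let $\ell(t)=t$ if $\beta=1$, and $\ell(t)=t(1+\log t)$ if $\beta>1$. Then $\ell(t)\ge t$, and
$$\Gamma\ell(t)\le\ell(\Gamma t)\le\Gamma^2\ell(t)\quad\text{for }\Gamma\ge1.$$
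Positive constants $c,C$ depend only on $d$ and $\Psi$. They may change between occurrences unless subscripted.

Section 3 bounds the product of nominal error and condition number. Section 4 treats the total error in floating point, and Section 5 discusses implications and limitations.

## 3 Nominal and Numeric Error

### 3.1 An Uncertainty Relation for a Fixed Design

Schaback's relation reads
$$P_0(x)^2\ge(1+\|w(x)\|^2)\,\lambda_{\min}\{\Psi(X\cup\{x\},X\cup\{x\})\}.$$
Our first step replaces this eigenvalue by the larger one belonging to $X$. Such a replacement needs an assumption on the kernel: a kernel of rank $n$ can have $P_0\equiv0$ and $\lambda_{\min}>0$. The proof, in Appendix B, multiplies the error functional by a slowly varying function that vanishes at $x$.

**Proposition 3.1.** *Let $\eta\ge0$ and $0<\lambda\le\min(1,\lambda_{\min}+\eta)$. If $x\in\Omega$ is at distance at least $\rho\in(0,1]$ from $X$, then*
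$$P_\eta(x)^2\ge\lambda\,\|w(x)\|_1^2\,\{2n\log(e/\lambda)/\rho\}^{-C}.$$

Large weights therefore force a gap between the two errors, and polynomials detect large weights. Let $\mathcal P_D$ be the polynomials of degree at most $D$ in each variable, and put
$$B_D(X)=\sup_{0\ne p\in\mathcal P_D}\frac{\max_\Omega|p|}{\max_X|p|}\in[1,\infty].$$
The next two results are proved in Appendices C and D.

**Lemma 3.1.** *Let $A=3\cdot36^d$, and let $m,D,s$ be integers with $1\le m\le D/2$ and $1\le s\le d$. Suppose that fewer than $(m+1)^s(D+1)^{d-s}$ runs have each of their first $s$ coordinates at most $t=16Am^2/D^2$. Then $B_D(X)\ge e^m$. Moreover, for every design with $n\ge2$ and every $D\ge1$,*
$$B_D(X)\ge e^{-1}\exp\{cD\min(Dq(X),1)\}.\tag{3.1}$$

**Proposition 3.2.** *For $\eta,\lambda$ as in Proposition 3.1 and every integer $D\ge1$,*
$${\rm IMSPE}_\eta(X)\ge\min\left\{e^{-C_2\ell(D)},\ \lambda B_D(X)^2\{2nD\log(e/\lambda)\}^{-C}\right\}.\tag{3.2}$$

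For $D=\lceil N\rceil$, some non-zero $p\in\mathcal P_D$ vanishes on $X$, so $B_D(X)=\infty$. Hence, for every design and nugget,
$${\rm IMSPE}_\eta(X)\ge e^{-C_3\ell(N)}.\tag{3.3}$$

### 3.2 Lower Bounds

The main result is proved in Appendix E.

**Theorem 3.1.** *Let $n\ge2$.*

*(a) Every design satisfies*
$${\rm IMSPE}_0(X)\,\kappa(X)\ge n^{-C}\exp\{c\,n^{2/d}q(X)\}.$$

*(b) There is $t_*\in(0,1/2)$, depending only on $d$ and $\Psi$, such that*
$${\rm IMSPE}_0(X)\,\kappa(X)\ge n^{-C}\exp\{c\,n^{1/d}\}$$
*whenever at most $2t_*n$ runs have first coordinate in $[0,t_*]$. The same bound holds for every Latin hypercube design.*

Part (a) applies to maximin designs. Part (b) needs no separation. It covers designs of star discrepancy at most $t_*/2$ and, with probability tending to one, random uniform designs.

The known-parameter predictor minimizes the mean squared error among all functions of the data. So both bounds persist when regression coefficients or correlation parameters are estimated, with $\kappa$ evaluated at the true parameters.

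### 3.3 Stationary Model

For $0<q\le1/2$, let $M=\lfloor1/(2q)\rfloor$ and $G_q=\{0,1/M,\dots,1\}^d$. This grid has separation distance at least $q$. A *maximum entropy* subset [12] maximizes $\det K$ among subsets of the same size. The following is proved in Appendix F.

**Theorem 3.2.** *In the Stationary Model, let $n\ge2$ and $0<q\le cn^{-1/d}$. Every $n$-run maximum entropy subset $X$ of $G_q$ has $q(X)\ge q$ and*
$$\sup_{x\in\Omega}P_0(x)^2\,\kappa(X)\le Cn^2\exp\{C\,n^{2/d}q\}.$$

Thus the exponent in Theorem 3.1(a) has the right order throughout this range. A product polynomial in $n$ is possible exactly when the required separation is $O(n^{-2/d}\log n)$. This is nearly the *square* of the maximin separation.

## 4 Total Error in Floating Point

A nugget is the usual remedy for ill-conditioning, so we now allow one. We use the rounding model of [1, Assumption 4.1], without its restriction $\kappa<1/\delta$. The computed emulator is $\tilde f(x)=\tilde\psi(x)'\tilde K^{-1}\tilde y$, where
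$$\|\tilde K-K_\eta\|_2\le\delta\|K_\eta\|_2,\qquad\|\tilde\psi(x)-\psi(x)\|\le\delta\|\psi(x)\|,\qquad\|\tilde y-y\|\le\delta\|y\|.$$
Define
$$T_\delta(X)=\inf_{\eta\ge0}\ \sup\int_\Omega\mathbb E\{f(x)-\tilde f(x)\}^2dx.$$
The supremum is over these perturbations, and is infinite if $\tilde K$ can be singular.

Let $k$ solve $\ell(k)=\log(1/\delta)$. Then $k=\log(1/\delta)$ for $\beta=1$, and $k\sim\log(1/\delta)/\log\log(1/\delta)$ for $\beta>1$. Both results below are proved in Appendix G.

**Theorem 4.1.** *Let $\delta$ be sufficiently small.*

*(a) Every design with $n\ge2$ satisfies*
$$T_\delta(X)\ge\delta\,(nk)^{-C}\exp\{ck\min(kq(X),1)\}.$$

*(b) In the Stationary Model, for $0<q\le c/k$, there is $X\subset G_q$ with at most $Ck^d$ runs such that every design $Y\supseteq X$ satisfies*
$$T_\delta(Y)\le C\delta\,|Y|^3\exp\{Ck^2q\}.$$

Among designs of size polynomial in $k$, the best stationary accuracy is therefore $\delta$, up to powers of $k$. Well-separated designs need almost quadratically more runs to reach it.

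**Corollary 4.1.** *In the Stationary Model there is $a_0$ such that the following hold for fixed $a\ge a_0$ and $0<\gamma\le1/2$, and all sufficiently small $\delta$. Constants may depend on $a$ and $\gamma$.*

*(i) The smallest design with $T_\delta\le\delta k^a$ has order $k^d$ runs.*

*(ii) The smallest $\gamma$-separated design with $T_\delta\le\delta k^a$ has order $(k^2/\log k)^d$ runs.*

*(iii) Every $\gamma$-separated design with $\kappa(X)<1/\delta$ has $T_\delta(X)\ge\delta e^{ck}$.*

For $\beta=1$, part (iii) is the loss of a fixed fraction of the available digits.

## 5 Discussion

Our results do not contradict the bounds in [1], but they limit what any refinement can achieve. However the nominal and condition number bounds are sharpened, their product at a maximin design must be exponential in $n^{1/d}$. In the Stationary Model, such a design is exponentially worse in at least one of the two quantities than the design of Theorem 3.2 with $q=n^{-2/d}$. By Lemma 3.1, the cause is a shortage of runs near the boundary. For Matérn correlations both quantities are polynomial in $n$ on quasi-uniform designs [3], and no such loss occurs.

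There are several limitations. The constants are not optimized and depend on the dimension and length scales, so the results do not rank designs with a few dozen runs. We do not determine how the loss divides between the two errors. The upper bounds require a stationary, known correlation and a zero mean. Finally, Section 4 concerns algorithms that form the covariance matrix, and stable changes of basis such as [13] fall outside its rounding model.

## Appendix A. Polynomials and the Native Space

For a functional $\mu(g)=\sum_ja_jg(z_j)$, with real $a_j$ and $z_j\in\Omega$, put
$$\|\mu\|^2={\rm Var}\,\mu(f),\qquad\hat\mu_r(\xi)=\sum_ja_j\omega_r(z_j)e^{{\rm i}\xi'z_j}.$$
Let $H_r$ be the reproducing kernel Hilbert space of $\Phi_r$. It consists of the real functions $g(z)=\int e^{{\rm i}\xi'z}\hat g(\xi)\,d\xi$ with $\|g\|_r^2=\int|\hat g|^2/S_r<\infty$. Then
$$\|\mu\|^2=\sum_r\int|\hat\mu_r|^2S_r=\sum_r\sup_{\|g\|_r\le1}\mu(\omega_rg)^2.\tag{A.1}$$
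The error functional $\mu_x(g)=g(x)-\sum_jw_j(x)g(x_j)$ has $\|\mu_x\|=P_\eta(x)$. Since $\psi-Kw=\eta w$,
$${\rm Cov}\{\mu_x(f),f(x_j)\}=\eta w_j(x).\tag{A.2}$$

We use two classical inequalities [14]. If a univariate polynomial $p$ of degree at most $D$ is bounded by $1$ on $[0,t]$, then $|p'|\le2D^2/t$ there (Markov). Also, for every real $z$ (Chebyshev),
$$|p(z)|\le\{2\max(1,|2z/t-1|)\}^D.\tag{A.3}$$

**Lemma A.1.** *There are $\sigma_0\in(0,1]$ and $c_1,C_1>0$ such that the following hold for all integers $D\ge1$.*

*(a) On any cube of side at most $\sigma_0$, each $g\in H_r$ is uniformly within $e^{-c_1\ell(D)}\|g\|_r$ of a polynomial of total degree less than $D$.*

*(b) If $p\in\mathcal P_D$ and $\max_\Omega|p|=1$, there is $g$ with $\|g\|_r\le e^{C_1\ell(D)}$ for $r=1,2$, with $|g|\le|p|$ on $\Omega$, and with $|g|\ge1/4$ on a cube $U\subset\Omega$ of side $1/(4dD^2)$.*

*Proof.* (a) By Cauchy–Schwarz, every $D$th directional derivative of $g$ is at most
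$$\|g\|_r\Big(\int\|\xi\|^{2D}S_r\Big)^{1/2}\le\|g\|_r(CD^{1/\beta})^D.$$
The Taylor remainder is therefore at most $\|g\|_r(C\sigma_0D^{1/\beta-1})^D$. Take $C\sigma_0\le1/e$.

(b) Let $|p(x^*)|=1$ with $x^*\in\Omega$, and write $u=z-x^*$ and ${\rm sinc}\,v=(\sin v)/v$. Put $a=1$ if $\beta=1$ and $a=1/D$ otherwise, and define
$$g(z)=p(z)\prod_{i=1}^d{\rm sinc}(au_i)^{D+1}.$$
Applying (A.3) in each variable gives $|p(z)|\le\prod_i(2+4|u_i|)^D$ on $\mathbb R^d$. Also $(2+4|u_i|)\,|{\rm sinc}(au_i)|\le6/a$. Hence
$$\int g^2\le(6/a)^{2dD}(\pi/a)^d.$$
The Fourier transform of $g$ is supported in $[-a(D+1),a(D+1)]^d$. The lower bound on $S_r$ then gives
$$\|g\|_r^2\le Ce^{C(aD)^\beta}\int g^2\le e^{2C_1\ell(D)}.$$
Let $U\subset\Omega$ be a cube of the stated side with vertex $x^*$. On $U$, Markov's inequality gives $|p|\ge1/2$, and ${\rm sinc}\,v\ge1-v^2/6$ shows that the product is at least $1/2$. ∎

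**Lemma A.2.** *Every design has $\lambda_{\min}\le Ce^{-c_2\ell(N)}$.*

*Proof.* Since $\lambda_{\min}\le1$, we may take $n$ large. Some cube of side $\sigma_0$ contains at least $cn$ runs. Choose an integer $D\ge c'N$ with $2D^d<cn$.

By counting dimensions, there is a functional $\mu$ on these runs, with unit coefficient vector, such that $\mu(\omega_rp)=0$ for $r=1,2$ and all $p$ of total degree less than $D$. By (A.1) and Lemma A.1(a),
$$\lambda_{\min}\le\|\mu\|^2\le2ne^{-2c_1\ell(D)}.$$
Finally $\ell(D)\ge c\,\ell(N)$, and the factor $n$ is absorbed by reducing the exponent. ∎

## Appendix B. Proof of Proposition 3.1

Write $\mu=\mu_x$, $P=P_\eta(x)$, $w=w(x)$ and $W=\|w\|_1$. For $R>0$, to be chosen, put $\tau=(R+2)^{-b}\le1$ and
$$h(z)=\sum_{i=1}^d\{1-\cos\tau(z-x)_i\}.$$
Since $v^2/3\le1-\cos v\le1$ for $|v|\le1$, the numbers $h_j=h(x_j)$ satisfy $\tau^2\rho^2/3\le h_j\le d$. Because $h(x)=0$, the functional
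$$\nu(g)=\mu(hg)=-\sum_jw_jh_jg(x_j)$$
involves only the runs.

We bound $\|\nu\|$ using (A.1). The function $\hat\nu_r(\xi)$ is a linear combination, with bounded coefficients, of $\hat\mu_r(\xi)$ and the $2d$ shifts $\hat\mu_r(\xi\pm\tau e_i)$. For $\|\xi\|\le R$, Assumption 2.1 gives $S_r(\xi)\le C_0S_r(\xi\pm\tau e_i)$. These frequencies therefore contribute at most $CP^2$. For $\|\xi\|>R$, use $|\hat\nu_r|\le dW$ and $\int_{\|\xi\|>R}S_r\le Ce^{-cR}$. Thus
$$\max(P^2,\|\nu\|^2)\le Q:=CP^2+CW^2e^{-cR}.$$

Since $\nu$ involves only the runs,
$$\lambda_{\min}\sum_jw_j^2h_j^2\le\|\nu\|^2\le Q.$$
By (A.2),
$$\eta\sum_jw_j^2h_j=-{\rm Cov}\{\mu(f),\nu(f)\}\le P\|\nu\|\le Q.$$
Using $h_j\le d$ and adding gives $\lambda\sum_jw_j^2h_j^2\le(d+1)Q$. As $\sum_jw_j^2\ge W^2/n$, we obtain
$$\frac{\lambda\rho^4W^2}{n(R+2)^{4b}}\le CP^2+CW^2e^{-cR}.$$
Take $R=C'\log\{2n/(\lambda\rho)\}$. For a large enough constant $C'$, the last term is at most half the left side. Since $R+2\le Cn\log(e/\lambda)/\rho$, the proposition follows. ∎

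## Appendix C. Proof of Lemma 3.1

Let $L=\lfloor D/(2m)\rfloor\ge D/(4m)$, so that $t\ge A/L^2$. The Fejér polynomial $F$, of degree $L-1$, is defined by
$$F(\sin^2\theta)=\left(\frac{\sin L\theta}{L\sin\theta}\right)^2.$$
On $[0,1]$ it satisfies $0\le F(u)\le\min\{1,1/(L^2u)\}$. If $u=\sin^2\theta\le L^{-2}$ with $\theta\in[0,\pi/2]$, then $L\theta\le\pi/2$. Hence $F(u)\ge4/\pi^2>1/3$ on $[0,L^{-2}]$.

By counting dimensions, some $p_0\ne0$ vanishes at the runs described in the lemma and has degree at most $m$ in each of $z_1,\dots,z_s$ and at most $D$ in each other variable. Scale it so that $\max|p_0|=1$ on $[0,L^{-2}]^s\times[0,1]^{d-s}$, and put
$$p(z)=p_0(z)\prod_{i\le s}F(z_i)^{2m}.$$
Then $p\in\mathcal P_D$, because $m+2m(L-1)\le D$. Also $\max_\Omega|p|\ge9^{-sm}$.

For $z\in\Omega$, let $v_i=\max(1,L^2z_i)$. By (A.3), $|p_0(z)|\le\prod_{i\le s}(4v_i)^m$. Since $F(z_i)\le1/v_i$,
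$$|p(z)|\le\prod_{i\le s}(4/v_i)^m.$$
At each run, either $p=0$ or some $v_i$ with $i\le s$ exceeds $A$. Hence $\max_X|p|\le(4^s/A)^m$, and $B_D(X)\ge(A/36^s)^m\ge e^m$.

For (3.1), write $q=q(X)$. Subdividing into cubes of diameter less than $2q$ shows, for any $t>0$, that
$$\#\big(X\cap[0,t]^d\big)\le\{1+\sqrt d\,t/(2q)\}^d.\tag{C.1}$$
Take $s=d$ and $m=\lfloor D\min(Dq,1)/(9\sqrt dA)\rfloor$. If $m\ge1$, then $t=16Am^2/D^2$ satisfies $\sqrt d\,t/(2q)<m$, so the first part gives $B_D\ge e^m$. If $m=0$, this inequality is trivial. ∎

## Appendix D. Proof of Proposition 3.2

By compactness, some $p\in\mathcal P_D$ has $\max_\Omega|p|=1$ and $\max_X|p|\le1/B_D(X)$. Take $g$ and $U$ from Lemma A.1(b), and let $\rho=\{8dD^2(2n)^{1/d}\}^{-1}$. Then $n(2\rho)^d={\rm vol}(U)/2$. So the set $U'$ of points of $U$ at distance at least $\rho$ from $X$ has volume at least $cD^{-2d}$.

For $x\in U'$, choose $r$ with $|\omega_r(x)|\ge1/\sqrt2$. By (A.1),
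$$\frac16\le|\omega_r(x)g(x)|\le|\mu_x(\omega_rg)|+\sum_j|w_j(x)g(x_j)|\le P_\eta(x)e^{C_1\ell(D)}+\frac{\|w(x)\|_1}{B_D(X)}.$$
Thus either $P_\eta(x)\ge e^{-C_1\ell(D)}/12$ or $\|w(x)\|_1\ge B_D(X)/12$. In the second case, apply Proposition 3.1. Integrating $P_\eta^2$ over $U'$ gives (3.2). ∎

## Appendix E. Proof of Theorem 3.1

By (C.1) with $t=1$, $q(X)\le C/N$. For bounded $n$, both parts follow from (3.3) by enlarging $C$, so assume $n$ is large. Put $\lambda=\lambda_{\min}$, so that $\kappa\ge1/\lambda$.

If $\lambda\le e^{-C_3\ell(N)-N}$, then (3.3) gives ${\rm IMSPE}_0\,\kappa\ge e^N$, which implies both parts.

Otherwise $\log(e/\lambda)\le n^C$. Fix $\varepsilon\in(0,1]$ with $C_2\varepsilon\le c_2/2$, and let $D=\lfloor\varepsilon N\rfloor\ge\varepsilon N/2$. Then $C_2\ell(D)\le c_2\ell(N)/2$. Dividing (3.2) by $\lambda$ and using Lemma A.2,
$${\rm IMSPE}_0\,\kappa\ge\min\{ce^{c_2N/2},\ n^{-C}B_D(X)^2\}.\tag{E.1}$$

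For (a), the bound $q(X)\le C/N$ implies that $N$ and $D\min(Dq(X),1)$ are both at least $cN^2q(X)$. Insert (3.1) into (E.1).

For (b), put $\theta=\varepsilon^d/(64A)$, $t_*=16A\theta^2$ and $m=\lfloor\theta D\rfloor$. Then $16Am^2/D^2\le t_*$, and
$$2t_*n=\tfrac12\theta\varepsilon^dn<(m+1)(D+1)^{d-1}.$$
Lemma 3.1 with $s=1$ gives $B_D(X)\ge e^m\ge e^{cN}$, and (E.1) applies. A Latin hypercube has at most $t_*n+1$ runs with first coordinate in $[0,t_*]$, which is at most $2t_*n$ for large $n$. ∎

## Appendix F. Proof of Theorem 3.2

Here $H=H_1$, with norm $\|\cdot\|_H$. We use the theorem of Coppersmith and Rivlin [5]: if a univariate polynomial of degree at most $D$ is bounded by $1$ at $J+1\ge D+1$ equally spaced points, then it is bounded by $Ce^{CD^2/J}$ on the interval they span, with $C$ absolute.

Let $q\le c_3/D$, with $c_3\le1/2$ small. Then $J=\lfloor\sigma_0M\rfloor$ is at least $\max(D,c/q)$. Each $x\in\Omega$ lies in a cube of side $J/M\le\sigma_0$ with vertices in $G_q$. On this cube, approximate $g\in H$ by Lemma A.1(a), and apply the quoted theorem to the polynomial in each variable. This gives
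$$\max_\Omega|g|\le C_4e^{C_4D^2q}\Big\{\max_{G_q}|g|+e^{-c_1\ell(D)}\|g\|_H\Big\}.\tag{F.1}$$

Now let $X$ be a maximum entropy subset of $G_q$, and take $\eta=0$. The next step is the standard maximal volume argument [15, 16]. Let $x\in G_q\setminus X$. Given the runs other than $x_j$, the conditional variance of $f(x_j)$ is $1/(K^{-1})_{jj}$, and that of $f(x)$ is $P_0(x)^2+w_j(x)^2/(K^{-1})_{jj}$. Exchanging $x_j$ for $x$ multiplies $\det K$ by the ratio of the second variance to the first. By maximality,
$$P_0(x)^2(K^{-1})_{jj}+w_j(x)^2\le1.$$
This also holds trivially for $x\in X$. Since ${\rm tr}\,K^{-1}\ge1/\lambda_{\min}$, we have $|w_j|\le1$ and $P_0^2\le n\lambda_{\min}$ on $G_q$. Inserting $|g(x)|\le\sum_j|w_j(x)g(x_j)|+P_0(x)\|g\|_H$ into (F.1) gives
$$\max_\Omega|g|\le C_4e^{C_4D^2q}\Big\{\sum_j|g(x_j)|+\big(\sqrt{n\lambda_{\min}}+e^{-c_1\ell(D)}\big)\|g\|_H\Big\}.\tag{F.2}$$

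For any design, any nugget and any $x\in\Omega$, the function $g_x(z)={\rm Cov}\{\mu_x(f),f(z)\}$ lies in $H$. By (A.2),
$$\|g_x\|_H=P_\eta(x),\qquad g_x(x_j)=\eta w_j(x),\qquad g_x(x)=P_\eta(x)^2+\eta\|w(x)\|^2.\tag{F.3}$$
Applying (F.2) to $g_x$, for the design $X$ and $\eta=0$, yields
$$\sup_\Omega P_0\le C_4e^{C_4D^2q}\big(\sqrt{n\lambda_{\min}}+e^{-c_1\ell(D)}\big).\tag{F.4}$$

Take $D=\lceil\Gamma N\rceil$, with the constant $\Gamma\ge1$ so large that $C_4e^{-c_1\ell(D)/2}\le\frac12e^{-C_3\ell(N)/2}$. Then choose the constant in $q\le c/N$ so small that $q\le c_3/D$ and $C_4D^2q\le c_1\ell(D)/2$. In particular, $|G_q|\ge n$.

By (3.3), the second term on the right of (F.4) is at most $\frac12\sup_\Omega P_0$. Hence
$$\sup_\Omega P_0^2\le Cn\lambda_{\min}e^{CN^2q}.$$
The theorem follows from $\kappa\le n/\lambda_{\min}$. ∎

## Appendix G. Proofs of Theorem 4.1 and Corollary 4.1

**Part (a).** For any $\eta$, the perturbation $\tilde K=K_\eta+\delta\|K_\eta\|_2I$, $\tilde\psi=\psi$, $\tilde y=y$ is admissible. It produces $\hat f_{\eta'}$ with $\eta'\ge\delta$. Therefore
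$$T_\delta(X)\ge\inf_{\eta'\ge\delta}{\rm IMSPE}_{\eta'}(X).\tag{G.1}$$
Apply (3.2) with $\lambda=\delta$ and $D=\lfloor\varepsilon k\rfloor$, where $\varepsilon=\min\{1,1/(2C_2)\}$. The first term of the minimum is at least $\delta^{1/2}\ge\delta e^{k/2}$. For the second, use (3.1) and $\log(e/\delta)\le Ck^2$.

**Part (b).** Let $D=\lceil\Gamma k\rceil$, and let $X$ be a maximum entropy subset of $G_q$ with $D^d$ runs. For a large constant $\Gamma$, Lemma A.2 gives $D^d\lambda_{\min}\le\delta$, and also $e^{-c_1\ell(D)}\le\sqrt\delta$. The constant in $q\le c/k$ is chosen so that $q\le c_3/D$. Then $|G_q|\ge D^d$, and (F.2) becomes
$$\max_\Omega|g|\le Ce^{Ck^2q}\Big\{\sum_{z\in X}|g(z)|+\sqrt\delta\,\|g\|_H\Big\}.$$

From now on, $n,K,w,y$ and $P_\eta$ refer to $Y\supseteq X$, and $\eta=4n\delta$. Put $V=P_\eta(x)^2+\eta\|w(x)\|^2$. Applying the last display to $g_x$ and using (F.3),
$$V\le Ce^{Ck^2q}\big\{\sqrt n\,\eta\|w(x)\|+\sqrt\delta\,P_\eta(x)\big\}\le Ce^{Ck^2q}\sqrt{n\eta V}.$$
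Hence $V\le Cn\eta\,e^{Ck^2q}$.

It remains to bound the effect of rounding. For $\delta\le1/4$, the matrix $E=\tilde K-K_\eta$ has $\|E\|_2\le\delta(n+\eta)\le\eta/2$, so $\tilde K$ is invertible. Put $u=\tilde K^{-1}\tilde y$ and $z=\tilde y-y-Eu$. Then
$$u=K_\eta^{-1}(y+z),\qquad\|z\|\le\delta\|y\|+\tfrac12\eta\|u\|,$$
and consequently $\|u\|\le2\|K_\eta^{-1}y\|+2\delta\|y\|/\eta$.

We have $\mathbb E\|y\|^2=n$, $\mathbb E\|K_\eta^{-1}y\|^2\le n/\eta$ and $\delta^2\le\eta$. It follows that $\mathbb E\|u\|^2\le16n/\eta$ and $\mathbb E\|z\|^2\le10n\eta$. Finally, $\tilde f-\hat f_\eta=(\tilde\psi-\psi)'u+w'z$ and $\|\psi\|^2\le n$, so
$$\mathbb E\{\tilde f(x)-\hat f_\eta(x)\}^2\le2\eta+20nV.$$
Together with $P_\eta(x)^2\le V$, this gives $\mathbb E\{f(x)-\tilde f(x)\}^2\le C\delta n^3e^{Ck^2q}$ for every $x$. ∎

**The corollary.** For the upper bound in (i), take $q=k^{-2}$ and $Y=X$ in part (b). For the upper bound in (ii), take $q=k^{-2}\log k$ and $Y=G_q$, which is $\frac12$-separated. Both designs have the stated size, and $T_\delta\le\delta k^{a_0}$ for a constant $a_0$.

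Conversely, suppose $T_\delta(X)\le\delta k^a$, which is at most $\delta^{1/2}$ for small $\delta$. Then (G.1) and (3.3) give $C_3\ell(N)\ge\ell(k)/2$. Hence $N\ge ck$, proving (i).

For (ii), we may assume $n\le k^{2d}$. Part (a) then gives $k\min(kq(X),1)\le C\log k$. For small $\delta$ this forces $\gamma/N\le q(X)\le Ck^{-2}\log k$, as required.

For (iii), $\kappa<1/\delta$ implies $\lambda_{\min}>\delta$, so $N\le Ck$ by Lemma A.2. Thus $kq(X)\ge c$, and part (a) gives $T_\delta\ge\delta k^{-C}e^{ck}$. For small $\delta$, the power of $k$ is absorbed by reducing $c$. ∎
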